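# Nonlinear Observability Below the Koopman Multiplicity: A Sharp Degree Threshold for Generic Polynomial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry tends to repeat Koopman eigenvalues. Mesbahi, Bu and Mesbahi showed that multiplicity $r$ calls for $r$ measurements, if these lie in the span of the eigenfunctions that expand the state. This paper determines how far generic polynomial measurements lower that number. We consider two main classes of real-analytic systems. In the first, the state has a Koopman expansion whose nonconstant terms have nonzero eigenvalues of multiplicity at most $r$, with no infinite increasing sequence of real parts. In the second, all trajectories converge to hyperbolic equilibria whose Jacobians are diagonalizable with multiplicities at most $r$. For $q<r$, almost every $q$-tuple of polynomials of degree at most $d$ makes such a system globally observable, provided that $qd\ge 2r$. The state dimension plays no role, and resonances are allowed. The inequality is sharp: whenever $qd<2r$, an open set of tuples fails for a symmetric linear system, and for even $d$ every tuple fails. In particular, one generic quartic observes any system in these classes whose multiplicities are at most two.

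**Keywords:** Nonlinear observability; Koopman operator; Symmetry; Polynomial measurements

## 1 Introduction

The state of a dynamical system is rarely measured in full. One records a few scalar signals and relies on the dynamics to reveal the rest. The number of signals required depends on the dynamics, and also on which functions of the state the sensors can compute.

For linear dynamics and linear sensors, this number is the largest geometric multiplicity of an eigenvalue [2]. For nonlinear systems, Aeyels [3] and Takens [4] showed that one signal is enough when both the dynamics and the measurement are generic. Sauer, Yorke and Casdagli [5] gave conditions on a fixed system under which a polynomial perturbation of the measurement suffices. Their degree grows with the dimension of the observed set.

Symmetric systems typically escape these theorems, because symmetry forces repeated eigenvalues [6,7]. Mesbahi, Bu and Mesbahi [1] expressed this obstruction through the Koopman operator. They expand the state in Koopman eigenfunctions and take the measurements from the span of the same eigenfunctions. An eigenvalue of multiplicity $r$ then forces $q\ge r$ measurements [1, Corollaries 1 and 3]. Later work has developed Koopman observability on reproducing kernel spaces [8,9]. The spectral criteria of [8] assume simple, nonresonant eigenvalues.

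The restriction on the measurements matters. For $\dot x=-x$ in the plane, the single output $x_1+x_2^3$ determines the state. Phenomena of this kind are known: Dayawansa and Martin [10] studied polynomial outputs of linear systems, and Nerurkar [11] and Jouan [12] studied single outputs for a fixed flow. We have not found in the literature a bound on the degree in terms of the multiplicity alone. Such a bound cannot be obtained one eigenspace at a time, since products of eigenfunctions from different eigenspaces may share an eigenvalue and cancel in the output.

We show that for $q<r$ generic polynomials of degree $d$, the exact replacement for $q\ge r$ is
$$qd\ \ge\ 2r .$$
Sufficiency (Theorem 1) is proved for three classes of analytic systems, defined in §2.2.

- The first class has a Koopman expansion as in [1], with restrictions on the zero eigenvalue and on the real parts of the spectrum.
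- In the second, trajectories converge to hyperbolic equilibria with diagonalizable Jacobians. Here $r$ counts only Jacobian eigenvalues, whose multiplicities can be much smaller than those in a Koopman expansion.
- The third consists of systems of dimension at most $r$ with bounded trajectories and countably many equilibria.

Necessity (Theorem 2) is shown by a symmetric linear system that lies in all three classes. In the worst case, designing the polynomials instead of drawing them at random saves at most one degree. For even $d\ge4$ it saves no measurement.

The proof compares the number of conditions that two trajectories impose on a polynomial with the number of parameters on which the pair depends. Counts of this type are standard; see Sontag [13]. The work lies in estimating both numbers with no loss. For the first, we combine Castelnuovo's method [14] with the Horace method of interpolation [16]. Among pairs with a common affine hull, those that attain our lower bound turn out to be related by an involution, even if the system has no symmetry.

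In §2 we fix the setting. In §3 we introduce and estimate an observability measure for pairs of trajectories. In §4 we bring in the multiplicities and prove the two theorems. Examples are given in §5, and §6 records what remains open.

## 2 Preliminaries

"Analytic" means real-analytic. We write $\mathcal P_d$ for the space of real polynomials of degree at most $d$ on $\mathbb R^n$. "Almost every" refers to Lebesgue measure on the coefficients. The standard basis vectors are $e_i$, and $\mathbb P^w$ is complex projective space.

### 2.1 Observability

Consider
$$\dot x=f(x),\qquad y=h(x), \tag{1}$$
where $f$ is an analytic vector field on an analytic submanifold $\mathcal M\subseteq\mathbb R^n$, possibly open, and $h:\mathcal M\to\mathbb R^q$ is analytic. The flow $\Phi_t$ is assumed to exist for all $t\ge0$.

**Definition 1.** Two states are *indistinguishable* if they produce the same output for all $t\ge0$. The measurement $h$ *observes* the system if no two distinct states are indistinguishable.

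By analyticity, one may replace $t\ge0$ by any interval $[0,T]$ with $T>0$.

Let $W(x)\subseteq\mathbb C^n$ be the complex span of the vectors $\Phi_t(x)-x$, $t\ge0$. Its dimension is that of the affine hull of the trajectory.

### 2.2 Koopman Expansions and Multiplicities

A Koopman eigenfunction with eigenvalue $\lambda$ is a $C^1$ function $\psi:\mathcal M\to\mathbb C$ with $\psi\circ\Phi_t=e^{\lambda t}\psi$. We work under any one of the following hypotheses.

**(K$_r$)** There is a finite or countable expansion, absolutely convergent at each point,
$$x=c(x)+\sum_j\psi_j(x)v_j ,\qquad v_j\in\mathbb C^n. \tag{2}$$
Here $c$ is locally constant, and the $\psi_j$ are eigenfunctions with eigenvalues $\lambda_j\neq0$. No eigenvalue occurs more than $r$ times, and every nonempty subset of $\{\operatorname{Re}\lambda_j\}$ has a largest element.

**(J$_r$)** Every trajectory converges to a hyperbolic equilibrium in $\mathcal M$. At each equilibrium, the Jacobian restricted to its stable subspace is diagonalizable over $\mathbb C$, with multiplicities at most $r$.

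**(D$_r$)** We have $\dim\mathcal M\le r$, the equilibria are countable, and every forward trajectory is bounded.

The condition on real parts in (K$_r$) holds for finite expansions, for purely imaginary spectra, and when $\operatorname{Re}\lambda_j\to-\infty$. Remark 1 shows that it cannot be omitted.

Under (K$_r$), put
$$M_\lambda=\operatorname{span}\{v_j:\lambda_j=\lambda\},\qquad X_\lambda=\sum_{\lambda_j=\lambda}\psi_jv_j .$$
Then $\dim M_\lambda\le r$ and
$$\Phi_t(x)=c(x)+\sum_\lambda e^{\lambda t}X_\lambda(x). \tag{3}$$

**Lemma 1.** *Assume (K$_r$). A series $\sum b_\lambda e^{\lambda t}$ that converges absolutely for $t\ge0$, with exponents in $\{\lambda_j\}$ together with a finite set, determines its coefficients. Consequently $W(x)=\operatorname{span}\{X_\lambda(x)\}$, and the equilibria are countable.*

*Proof.* Suppose that a nontrivial such series vanishes. Choose $\lambda$ of largest real part with $b_\lambda\ne0$. Multiply by $e^{-\lambda t}$ and average over $[0,T]$. By dominated convergence, the average tends to $b_\lambda$ as $T\to\infty$, a contradiction.

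By (3), a linear functional is therefore constant along a trajectory exactly when it annihilates every $X_\lambda(x)$. In particular, an equilibrium satisfies $x=c(x)$, and $c$ takes countably many values. ∎

Under (J$_r$), resonances can produce terms $t^ie^{\lambda t}$, which have no place in (3). The next lemma is the substitute that we need. For an equilibrium $c$ and an index $\mu=(\lambda,i)$ with $\operatorname{Re}\lambda<0$, put $\varepsilon_\mu(t)=t^ie^{\lambda t}$. Let $E_\mu=\ker(Df(c)-\lambda)\subseteq\mathbb C^n$ if $i=0$, and $E_\mu=0$ otherwise.

**Lemma 2.** *Assume (J$_r$). Each equilibrium $c$ has a forward invariant neighborhood $\mathcal N_c$ in its local stable manifold with the following properties. Trajectories $\gamma$ in $\mathcal N_c$, and complex solutions $\xi$ of the variational equation on $\mathcal N_c$, have expansions*
$$\gamma(t)=c+\sum_\mu\varepsilon_\mu(t)X_\mu,\qquad \xi(t)=\sum_\mu\varepsilon_\mu(t)\xi_\mu ,$$
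*over a fixed sequence of indices with nonincreasing real parts. A linear combination of components of these series vanishes identically exactly when all its coefficients vanish. The first nonzero coefficient $\xi_\mu$ lies in $E_\mu$.*

*Proof.* The local stable manifold is analytic, and its eigenvalues $\lambda_i$ lie in the open left half-plane. By the Poincaré–Dulac theorem [17, §24], its complexification has a holomorphic parametrization $x=c+\chi(z)$ in which
$$\dot z_i=\lambda_iz_i+R_i(z).$$
Here $R_i$ is a polynomial whose monomials $z^\alpha$ satisfy $|\alpha|\ge2$ and $\sum_l\alpha_l\lambda_l=\lambda_i$. Take $\mathcal N_c$ inside this chart.

The polynomial $R_i$ involves only variables with $\operatorname{Re}\lambda_l>\operatorname{Re}\lambda_i$. Solving the equations in order shows that $z_i(t)$ and its variation $\zeta_i(t)$ are $e^{\lambda_it}$ times polynomials in $t$, of degrees bounded independently of the initial state. Substitution in the Taylor series of $\chi$ gives the expansions. They converge for large $t$ when terms with equal $\lambda$ are grouped, and they are asymptotic as $t\to\infty$. This proves the assertion about vanishing.

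If $\rho$ is the largest $\operatorname{Re}\lambda_i$ with $\zeta_i(0)\ne0$, the triangular form gives
$$\xi(t)=\sum_{\operatorname{Re}\lambda_i=\rho}\zeta_i(0)e^{\lambda_it}\,\partial_i\chi(0)+o(e^{\rho t}).$$
The vectors $\partial_i\chi(0)$ are independent eigenvectors of $Df(c)$, and the last assertion follows. ∎

### 2.3 Facts from Algebraic Geometry

A subvariety of $\mathbb P^w$ is *nondegenerate* if it lies in no hyperplane. Points of a hyperplane are in *general position* if any $w$ of them are independent. We use three classical facts.

**(F1)** (Hopf's lemma.) Let $\mathcal A,\mathcal B$ be nonzero finite-dimensional spaces of analytic functions on an interval. The span $\mathcal{AB}$ of their products has dimension at least $\dim\mathcal A+\dim\mathcal B-1$. This follows by adding orders of vanishing at a point.

**(F2)** [15, Lecture 18.] An irreducible nondegenerate curve in $\mathbb P^w$ has degree at least $w$. Equality holds only for a rational normal curve, which is smooth and isomorphic to $\mathbb P^1$. A general hyperplane section of an irreducible nondegenerate variety of dimension at least two is irreducible and spans the hyperplane.

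**(F3)** [14, Chapter III.] Any $s$ points in general position in a hyperplane of $\mathbb P^w$ impose at least $\min\{s,\,j(w-1)+1\}$ independent conditions on forms of degree $j$.

## 3 An Observability Measure for Pairs of Trajectories

Let $\mathcal N$ denote $\mathcal M$ under (K$_r$) or (D$_r$), and any one $\mathcal N_c$ under (J$_r$). Let $\Omega$ be the set of pairs $(x^1,x^2)$ of distinct points of $\mathcal N$ that are not both equilibria. For such a pair and $k=1,2$, write
$$\gamma_k(t)=\Phi_t(x^k),\qquad W_k=W(x^k),\qquad a_k=\dim W_k .$$
Put $W=W_1+W_2$ and $w=\dim W$. The *separation rank* of the pair is
$$\delta=\dim\{p\circ\gamma_1-p\circ\gamma_2:\ p\in\mathcal P_d\}.$$
Thus a polynomial must satisfy $\delta$ independent linear conditions in order to confuse the two states.

A *stratum* is a connected analytic submanifold $S\subseteq\Omega$ on which $a_1,a_2,w,\delta$ and the dimension of the affine hull of $\gamma_1\cup\gamma_2$ are constant.

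**Lemma 3.** *Suppose that every stratum satisfies $\dim S\le q\delta$. Then for every analytic $h_0:\mathcal M\to\mathbb R^q$ and almost every $p\in\mathcal P_d^q$, the measurement $h_0+p$ observes the system on $\mathcal N$.*

*Proof.* Let $\sigma$ be the rank of the linear map
$$(p,\alpha)\longmapsto(p+\alpha h_0)\circ\gamma_1-(p+\alpha h_0)\circ\gamma_2$$
on $\mathcal P_d^q\times\mathbb R$. This number and those defining a stratum are ranks of matrices with finitely many columns and entries analytic in the pair. On a connected analytic manifold, such ranks are constant off the zero set of a nonzero analytic function. That zero set is covered by countably many analytic submanifolds of lower dimension. By induction, $\Omega$ is covered by countably many strata on which $\sigma$ is constant.

Over such a stratum, consider the triples $(x^1,x^2,p)$ for which $h_0+p$ confuses the pair. If $\sigma>q\delta$, there are none. Otherwise they form an affine bundle of total dimension
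$$\dim S+\dim\mathcal P_d^q-q\delta\le\dim\mathcal P_d^q .$$
By Sard's theorem, almost every $p$ has a countable preimage in every one of these bundles. It thus confuses only countably many pairs in $\Omega$. But the flow carries one indistinguishable pair in $\Omega$ through a continuum of such pairs, so there are none.

Finally, almost every $h_0+p$ separates the countably many equilibria. ∎

We now bound $\delta$ from below. The rest of this section uses only that $\gamma_1,\gamma_2$ are distinct analytic curves, not both constant.

**Lemma 4.** *If the affine hulls of $\gamma_1$ and $\gamma_2$ differ and $a_1\ge a_2$, then*
$$\delta\ge(d-1)a_1+\max\{1,\,w-a_2\}.$$

*Proof.* Let $\mathcal A=\{\ell\circ\gamma_1:\ell\in\mathcal P_1,\ \ell\circ\gamma_2=0\}$. Its dimension is that of the joint affine hull minus $a_2$, which is at least $\max\{1,w-a_2\}$. The space $\mathcal B=\mathcal P_1\circ\gamma_1$ has dimension $a_1+1$. Every element of $\mathcal A\mathcal B^{d-1}$ has the form $p\circ\gamma_1$ with $p\in\mathcal P_d$ and $p\circ\gamma_2=0$. Apply (F1). ∎

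In the next three lemmas the hulls coincide, so $a_1=a_2=w\ge1$. Complexify the common hull and complete it to $\mathbb P^w$. The Zariski closure of each $\gamma_k$ is nondegenerate, and it is irreducible because $\gamma_k$ is analytic. Let $Y$ be the union of the two closures.

Let $m_j$ be the dimension of the restriction of $\mathcal P_j$ to $\gamma_1\cup\gamma_2$. This is the Hilbert function of $Y$, and $m_1=w+1$.

**Lemma 5.** *For $j\ge2$:*

a) $m_j\ge jw+1$;

b) $m_j\ge jw+2$, *unless $Y$ is a rational normal curve;*

c) $m_j\ge(2j-1)w$, *unless $Y$ is an irreducible curve.*

*Proof.* Part a) follows from (F1). For the other parts we may assume $w\ge2$.

Suppose that a hyperplane contains $s$ points of $Y$ in general position. Multiplication by its equation is injective on the homogeneous coordinate ring of $Y$, and the products vanish at these points. Hence (F3) gives
$$m_j-m_{j-1}\ge\min\{s,\ j(w-1)+1\}.$$
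Taking $s=w+1$ yields b). Taking $s=2w$ gives $m_2\ge3w$ and later increments of at least $2w$, which yields c).

If $Y$ has a component of dimension at least two, (F2) supplies any number of such points. If $Y$ is a curve, its degree is at least $w+1$ in case b), and at least $2w$ in case c). It remains to show that some transversal hyperplane section of $Y$ is in general position. We include the classical argument because $Y$ may be reducible.

Near a transversal hyperplane $\ker\eta$, lift the branches of $Y$ at the intersection points to holomorphic curves $P_i(s_i)\in\mathbb C^{w+1}$. The intersection points $p_i=P_i(s_i(\eta))$ depend holomorphically on $\eta$, and
$$\dot p_i=-\dot\eta(p_i)\,\tau_i,\qquad \tau_i=P_i'/\eta(P_i').$$
If general position always fails, there is an open set of $\eta$ on which certain points $p_0,\dots,p_k$, with $2\le k\le w-1$, are minimally dependent. Write $\sum c_ip_i=0$ with nonvanishing holomorphic $c_i$. Since $p_1,\dots,p_k$ are independent, the parameters $(s_1,\dots,s_k)$ fill an open set.

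Differentiate the relation in a direction with
$$c_1\dot\eta(p_1)=-c_2\dot\eta(p_2)=1,\qquad \dot\eta(p_i)=0\quad(3\le i\le k).$$
Then $\dot\eta(p_0)=0$ as well, and we obtain $\tau_1-\tau_2\in\operatorname{span}(p_1,\dots,p_k)$. So the $k+2\le w+1$ vectors
$$P_1,\ P_1',\ P_2,\ P_2',\ P_3,\dots,P_k$$
are dependent on an open set of parameters.

However, choosing $s_1,\dots,s_k$ successively makes these vectors independent. Indeed, modulo a subspace of codimension at least two, a nondegenerate branch and its derivative are generically independent. This contradiction completes the proof. ∎

**Lemma 6.** *For $d\ge3$:*

a) $\delta\ge dw/2$;

b) $\delta>dw/2$, *unless $Y$ is a rational normal curve;*

c) $\delta\ge(d-1)w$, *unless $Y$ is an irreducible curve.*

*Proof.* Let $\pi_j$ be the largest $k$ for which there are times $t_1,\dots,t_k$ such that evaluations at the $2k$ points $\gamma_1(t_i),\gamma_2(t_i)$ are independent on $\mathcal P_j$. Clearly $\delta\ge\pi_d$. By analyticity, an independence condition that holds for some times holds on an open dense set of times. We claim that for $j\ge1$,
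$$k\le\pi_j\ \text{ and }\ 2k+w\le m_j\quad\Longrightarrow\quad\pi_{j+1}\ge k+w. \tag{4}$$

Start with $k$ such pairs of points. Evaluations along the two curves span a space of dimension $m_j$. We can therefore add $w$ points, each on one of the curves, to obtain a set $\Gamma$ of $2k+w$ points that is independent on $\mathcal P_j$. Let $\Gamma'$ consist of the partners of the added points, that is, the points at the same times on the other curve.

For generic times, $\Gamma'\cup\{z\}$ is affinely independent for every $z\in\Gamma$. To see this, begin with $z$, together with its partner if that lies in $\Gamma'$. These two points are generically distinct. The remaining points have separate time parameters and run along curves that span the hull, so they can be chosen one at a time.

Hence some affine function $\ell$ vanishes on $\Gamma'$ and nowhere on $\Gamma$. Affine functions interpolate arbitrary values on $\Gamma'$, and elements of $\ell\mathcal P_j$ then adjust the values on $\Gamma$ freely. This proves (4).

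Taking $j=1$ and $k=0$ gives $\pi_2\ge w$. We now apply (4) for $j\ge2$, using the corresponding parts of Lemma 5.

For a), the choice $k=\lceil(j-1)w/2\rceil$ proves $\pi_j\ge\lceil jw/2\rceil$ by induction.

For b), take $k=\lfloor(j-1)w/2\rfloor+1$, which is at most $\lceil jw/2\rceil\le\pi_j$. This gives $\pi_{j+1}>(j+1)w/2$.

For c), the choice $k=(j-1)w$ proves $\pi_j\ge(j-1)w$ by induction. ∎

When $Y$ is a rational normal curve, identify it with $\mathbb P^1$ and write $s_k(t)$ for the point corresponding to $\gamma_k(t)$. Let $H$ be the divisor of degree $w$ cut out by the hyperplane at infinity. For a divisor $G$, let $\mathcal L(G)$ be the space of rational functions with poles bounded by $G$. Complex polynomials of degree at most $j$ restrict onto $\mathcal L(jH)$, which has dimension $jw+1$.

**Lemma 7.** *If $d\ge3$ and $\delta=dw/2$, then $Y$ is a rational normal curve, and $s_2=\iota\circ s_1$ for a Möbius involution $\iota$ that preserves $H$.*

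*Proof.* The first assertion is Lemma 6 b). The rational functions $g$ with $g\circ s_1=g\circ s_2$ form a proper subfield $F$ of $\mathbb C(s)$, and
$$\dim\big(F\cap\mathcal L(dH)\big)=dw+1-\delta=dw/2+1\ge2 .$$
By Lüroth's theorem, $F=\mathbb C(u)$ for a rational map $u$ of degree at least two.

Let $G$ be the largest divisor with $u^*G\le dH$. Then $F\cap\mathcal L(dH)=u^*\mathcal L(G)$, so $\deg G=dw/2$. This forces $\deg u=2$ and $u^*G=dH$. The involution $\iota$ exchanging the sheets of $u$ therefore preserves $H$. Since $u\circ s_1=u\circ s_2$ and $s_1\ne s_2$, we have $s_2=\iota\circ s_1$. ∎

Thus the lower bound $dw/2$ is attained only when a symmetry of order two exchanges the two trajectories.

## 4 Multiplicity, Degree, and Observability

We turn to the other side of the inequality in Lemma 3. Small multiplicities imply that few trajectories are confined to subspaces of low dimension.

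**Lemma 8.** *Under (K$_r$) or (J$_r$), every stratum satisfies*
$$\dim S\le(r-1)w+a_1+a_2. \tag{5}$$
*Moreover, an analytic submanifold $S'\subseteq\mathcal N$ on which $\dim W(x)=a\ge1$ has dimension at most $ra$.*

*Proof.* The second statement follows by applying (5), with $w\le2a$, to a stratum that is open in $S'\times S'$.

Let $\mathcal T$ be the complexified tangent space of $S$ at a point. A dot denotes differentiation along a vector of $\mathcal T$. A family of subspaces $V\subseteq\mathbb C^n$ of constant dimension has a derivative $\dot V:V\to\mathbb C^n/V$. It sends the value of a section $u$ to $\dot u\bmod V$, and it depends linearly on the tangent vector.

*Under (K$_r$).* By Lemma 1, there are sets $\Lambda_k$ of $a_k$ eigenvalues such that $\{X_\lambda(x^k):\lambda\in\Lambda_k\}$ is a basis of $W_k$ near the base point. Move the base point slightly so that the spaces $L_\lambda=W\cap M_\lambda$, $\lambda\in\Lambda_1\cup\Lambda_2$, have locally constant dimension. Put
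$$V_k=\sum_{\lambda\in\Lambda_k}L_\lambda,\qquad\dim V_k=a_k+\nu_k .$$
Then $V_1+V_2=W$. The map $\dot W$ sends $L_\lambda$ into $(M_\lambda+W)/W$, which has dimension at most $r-\dim L_\lambda$.

List $\Lambda_1\cup\Lambda_2$ with $\Lambda_k$ first. Let $g_i$ be the gain in dimension when the $i$th space $L_\lambda$ is added to the preceding ones. The possible maps $\dot W$ form a space of dimension at most
$$\sum_ig_i(r-g_i)=(r-1)w-\sum_ig_i(g_i-1)\le(r-1)w-2\sum_{i\le a_k}(g_i-1)=(r-1)w-2\nu_k .$$
Averaging over $k=1,2$ gives the bound $(r-1)w-\nu_1-\nu_2$.

Now suppose $\dot W=0$. The vector $x^k-c(x^k)$ is a sum of $C^1$ sections of the $L_\lambda$, $\lambda\in\Lambda_k$. The derivative of each section lies in both $M_\lambda$ and $W$. Hence $\dot x^k\in V_k$, and the tangent vectors with $\dot W=0$ form a space of dimension at most $a_1+\nu_1+a_2+\nu_2$. Adding the two bounds proves (5).

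*Under (J$_r$).* Only finitely many $E_\mu$ are nonzero, and their sum is direct. Choose the base point so that
$$L_\mu=W\cap E_\mu,\qquad L^k_\mu=W_k\cap E_\mu$$
have locally constant dimensions $b_\mu$ and $b^k_\mu$. Put $U=\bigoplus L_\mu$ and $U_k=\bigoplus L_\mu^k$.

Let $\mathcal T_0\subseteq\mathcal T$ be the subspace on which all $\dot L_\mu$ and $\dot L^k_\mu$ vanish. Since $L^k_\mu\subseteq L_\mu\subseteq E_\mu$,
$$\operatorname{codim}\mathcal T_0\le\sum_\mu\Big[b_\mu(r-b_\mu)+\sum_kb^k_\mu(b_\mu-b^k_\mu)\Big]. \tag{6}$$
For vectors in $\mathcal T_0$, the map $\dot W$ vanishes on $U$, and $\dot W_k$ vanishes on $U_k$.

Let $X^k_\mu$ and $\xi^k_\mu$ be the coefficients of $\gamma_k$ and of its variation along the tangent vector. By Lemma 2, the $X^k_\mu$ span $W_k$, and $\gamma_k(t)-c\in W_k$. Differentiating this inclusion and comparing coefficients gives
$$\xi^k_\mu\equiv\dot W(X^k_\mu)\pmod W,\qquad \xi^k_\mu\equiv\dot W_k(X^k_\mu)\pmod{W_k}. \tag{7}$$

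Adjoin the $X_\mu^k$ to $U_k$ in order, and let $j^k_\mu\in\{0,1\}$ be the gain in dimension at step $\mu$. Define $j_\mu$ in the same way, adjoining both $X^1_\mu$ and $X^2_\mu$ to $U$. Then
$$j_\mu\le j^1_\mu+j^2_\mu,\qquad\sum_\mu(b_\mu+j_\mu)=w,\qquad\sum_\mu(b^k_\mu+j^k_\mu)=a_k. \tag{8}$$

Consider the vectors of $\mathcal T_0$ for which all coefficients of both variations before $\mu$ vanish. Let $G_\mu$ be the space of their pairs $(\xi^1_\mu,\xi^2_\mu)$. By Lemma 2,
$$G_\mu\subseteq E_\mu\times E_\mu,\qquad \dim\mathcal T_0=\sum_\mu\dim G_\mu .$$
For these vectors, (7) shows that $\dot W$ and $\dot W_k$ also annihilate the earlier coefficients of the respective trajectories.

The vectors $X^1_\mu,X^2_\mu$ satisfy $2-j_\mu$ independent linear relations modulo $U$ and the earlier coefficients. By (7), the vectors $\xi^1_\mu,\xi^2_\mu$ satisfy the same relations modulo $L_\mu$. So the image of $G_\mu$ in $(E_\mu/L_\mu)^2$ has dimension at most $j_\mu(r-b_\mu)$. In the kernel we have $\xi^k_\mu\in L_\mu$, and (7) gives $\xi^k_\mu\in L^k_\mu$ whenever $j^k_\mu=0$. Therefore
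$$\dim G_\mu\le j_\mu(r-b_\mu)+\sum_k\big[b^k_\mu+j^k_\mu(b_\mu-b^k_\mu)\big]. \tag{9}$$

By (6), (8) and (9), the difference $\dim S-(r-1)w-a_1-a_2$ is at most $\sum_\mu\Delta_\mu$, where, omitting the subscript $\mu$,
$$\Delta=(b+j)(1-b)+\sum_{k=1,2}\big[b^k(b-b^k)+j^k(b-b^k-1)\big].$$
If $b=0$, then $\Delta=j-j^1-j^2\le0$. If $b\ge1$, each bracket is at most
$$b^k(b-b^k)+\binom{b-b^k}{2}\le\binom b2,$$
so $\Delta\le j(1-b)\le0$. This proves (5). ∎

We can now compare the two counts.

**Theorem 1.** *Suppose that the analytic system (1) satisfies (K$_r$), (J$_r$) or (D$_r$). Let $1\le q<r$ and $qd\ge2r$. Then for every analytic $h_0:\mathcal M\to\mathbb R^q$ and almost every $p\in\mathcal P_d^q$, the measurement $h_0+p$ observes the system.*

*Proof.* It is enough to prove the conclusion on $\mathcal N$. Indeed, under (J$_r$) the equilibria are countable, and almost every $h_0+p$ separates them. Two indistinguishable trajectories then have the same limit $c$, and both eventually lie in $\mathcal N_c$.

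By Lemma 3, we must show that $\dim S\le q\delta$ on every stratum. The hypotheses give $d\ge3$ and $q(d-1)\ge r+1$.

*Step 1: different hulls.* Assume $a_1\ge a_2$, so that $a_1\ge1$. Under (D$_r$), Lemma 4 gives $q\delta\ge qd\ge2r\ge\dim S$.

Otherwise put $v=w-a_2\le a_1$. Lemma 8 gives $\dim S\le(r-1)v+(r+1)a_1$. By Lemma 4,
$$q\delta-\dim S\ge(qd-q-r-1)a_1-(r-1-q)v\ge(r-1-q)(a_1-v)\ge0 .$$

*Step 2: equal hulls.* Under (D$_r$) with $w\ge2$, Lemma 6 gives $\delta\ge d$, which suffices as before.

In the remaining cases, shrink $S$ so that the projection to $x^1$ is a submersion onto a submanifold. That submanifold has dimension at most $rw$, by Lemma 8 or by (D$_r$). The fibers lie in the affine hull of $\gamma_1$, so $\dim S\le(r+1)w$. We are done if $\delta\ge(d-1)w$.

If not, Lemma 6 c) shows that $Y$ is an irreducible curve at every point of $S$. It is then the Zariski closure of $\gamma_1$, and it contains $x^2$. The fibers have dimension at most one, so $\dim S\le rw+1$. We also have
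$$q\delta\ge qdw/2\ge rw .$$
The desired inequality can therefore fail only if $\delta=dw/2$, $\dim S=rw+1$, and the fibers are curves.

*Step 3: the borderline case does not occur.* Suppose that it does, and fix any $(x^1,x^2)\in S$. The curve $Y$ is a rational normal curve, and the fiber is an open subset of its real points. Hence $(x^1,\Phi_\tau(x^2))\in S$ for all small $\tau\ge0$. By Lemma 7,
$$s_2(t+\tau)=\iota_\tau(s_1(t))$$
for involutions $\iota_\tau$ preserving $H$. They are distinct for small $\tau$, because $x^2$ is not an equilibrium. Only finitely many Möbius maps preserve a finite set of three or more points. So $H$ is supported on one or two points.

If there is one point, place it at $\infty$. Then $\iota_\tau(s)=\beta_\tau-s$, and $s_2'(t+\tau)=-s_1'(t)$. It follows that $s_1'$ is a nonzero constant. Since $s\in\mathcal L(H)$, the time $t$ is a complex affine function of $\gamma_1(t)$. This is impossible under (J$_r$) or (D$_r$), where trajectories are bounded. Under (K$_r$), it gives $t=\sum b_\lambda e^{\lambda t}$, and hence
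$$1=\sum b_\lambda(e^\lambda-1)e^{\lambda t}.$$
The right side has no constant term, which contradicts Lemma 1.

If there are two points, then $w\ge2$, so (K$_r$) or (J$_r$) holds. Place the points at $0$ and $\infty$. Apart from $s\mapsto-s$, the involutions have the form $\iota_\tau(s)=\beta_\tau/s$. Thus both points have multiplicity $w/2$ in $H$. Logarithmic differentiation of $s_1(t)s_2(t+\tau)=\beta_\tau$ in $t$ gives
$$s_1=\alpha_1e^{\lambda t},\qquad s_2=\alpha_2e^{-\lambda t},\qquad\alpha_1\alpha_2\lambda\ne0 .$$
Under (J$_r$), both $s_1$ and $1/s_1$ are affine functions of $\gamma_1$ and must converge as $t\to\infty$. This is impossible.

Under (K$_r$), write $\gamma_k=\sum_{|i|\le w/2}u_is_k^i$ with $u_i\in\mathbb C^n$. Apply Lemma 1 to both trajectories. It gives $u_0=c(x^1)$ and $u_i,u_{-i}\in M_{i\lambda}$ for $1\le i\le w/2$. Hence both $x^1$ and $x^2$ lie in
$$c(x^1)+M_\lambda+M_{2\lambda}+\dots+M_{w\lambda/2}.$$
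There are countably many spaces of this form, and the real points of each have dimension at most $rw/2$. So $S$ is covered by countably many affine spaces of dimension at most $rw$. This contradicts $\dim S=rw+1$. ∎

A measurement that shares a symmetry of the dynamics cannot observe it [1, Theorem 3]. Under the hypotheses of Theorem 1, an arbitrarily small polynomial perturbation of degree $\lceil2r/q\rceil$ repairs such a measurement.

### 4.1 The Limit Imposed by Repeated Eigenvalues

The system $\dot x=-x$ on $\mathbb R^r$ is symmetric under all permutations, and it satisfies all three hypotheses. The next theorem applies to it and shows that the inequality in Theorem 1 cannot be weakened.

**Theorem 2.** *Let $\dot x=Ax$, where $A$ has a real eigenvalue $\lambda$ with an $r$-dimensional eigenspace. Let $1\le q<r$ and $d\ge1$.*

a) *If $qd<2r$, a nonempty open subset of $\mathcal P_d^q$ consists of measurements that fail to observe the system.*

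b) *If $q\lceil d/2\rceil<r$, every element of $\mathcal P_d^q$ fails. For even $d$, this is again the condition $qd<2r$.*

*Proof.* Restriction of polynomials to the eigenspace is a linear surjection, so we may assume $A=\lambda I$ on $\mathbb R^r$. Let $p_{ik}$ be the homogeneous part of degree $k$ of the $i$th measurement. The $i$th output is $\sum_ke^{k\lambda t}p_{ik}(x)$. Two states are therefore indistinguishable if
$$p_{ik}(x^1)-p_{ik}(x^2)=0\qquad(1\le i\le q,\ 1\le k\le d). \tag{10}$$

a) Let $Z_k\subseteq\mathbb R^{2r}$ consist of the vectors $(\nabla g(e_1),-\nabla g(e_2))$, where $g$ is a form of degree $k$ with $g(e_1)=g(e_2)$. These gradients record exactly the coefficients of the monomials $x_1^{k-1}x_l$ and $x_2^{k-1}x_l$. There are $r$ such monomials for $k=1$, $2r-1$ for $k=2$, and $2r$ for $k\ge3$. Hence
$$\dim Z_1=r-1,\qquad\dim Z_2=2r-2,\qquad\dim Z_k=2r-1\quad(k\ge3).$$

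The assumptions give $qk\le\dim Z_k$ for every $k\le d$. We can thus choose $q$ vectors from each of $Z_1,\dots,Z_d$ in turn, keeping all of them independent. Take the corresponding forms as the $p_{ik}$.

Then $(e_1,e_2)$ solves (10), and the differential of (10) with respect to the pair is surjective there. By the implicit function theorem, every nearby measurement has a solution near $(e_1,e_2)$. The two states in this solution are distinct.

b) The forms $p_{ik}$ with $k$ odd define an odd map from the sphere $S^{r-1}$ to a space of dimension $q\lceil d/2\rceil\le r-1$. By the Borsuk–Ulam theorem, this map vanishes at some $x$. The pair $(x,-x)$ solves (10). ∎

**Corollary 1.** *Fix $r\ge2$ and one of the classes (K$_r$), (J$_r$), (D$_r$).*

a) *For $q<r$, the least degree at which every system in the class is observed by almost every $q$-tuple of polynomials is $\lceil2r/q\rceil$.*

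b) *If "almost every" is replaced by "some", the least degree lies between $2\lceil r/q\rceil-1$ and $\lceil2r/q\rceil$. These numbers differ by at most one.*

c) *For even $d\ge4$, the least number of polynomials of degree at most $d$ that suffices for every system in the class is $\lceil2r/d\rceil$, even when they may be designed for the system.*

*Proof.* Combine Theorem 1, taking $h_0=0$, with Theorem 2 for $\dot x=-x$ on $\mathbb R^r$. In c), note that $\lceil2r/d\rceil<r$. ∎

**Remark 1.** Neither spectral restriction in (K$_r$) can be omitted. For $\dot x=0$ on $\mathbb R^r$, no $q<r$ continuous measurements suffice.

For the condition on real parts, we use Wolff's series [18]. Fill the unit disc, up to a null set, with disjoint discs of radii $\rho_j$ and centers $z_j\ne0$. The mean value property gives $\sum_j\rho_j^2e^{z_ju}=1$ for all real $u$. For $\dot x=-x$ on the half-space $x_1>0$ of $\mathbb R^n$, it follows that
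$$x=\sum_{i,j}\rho_j^2\,x_i\,x_1^{\theta_iz_j}\,e_i .$$
This is an absolutely convergent Koopman expansion. For generic $\theta_i\in(0,1)$, its eigenvalues $-1-\theta_iz_j$ are nonzero and all distinct. Yet a polynomial output depends only on the $qd$ numbers $p_{ik}(x)$. By invariance of domain, it cannot determine the state when $qd<n$.

## 5 Illustrative Examples

*Example 1.* Let $A=\operatorname{diag}(-1,-1,-2,-2,\dots,-m,-m)$, with coordinates $(u_k,v_k)$ on the $k$th eigenspace. Each eigenspace is observed by $u_k+v_k^3$. The sum of these measurements fails when $m\ge3$: the state with $v_1=1$, $u_3=-1$ and all other coordinates zero has zero output.

Nevertheless, almost every quartic observes the whole system, for every $m$. By Theorem 2, an open set of cubics fails, and so does every quadratic.

*Example 2.* The system
$$\dot x_1=x_1,\qquad\dot x_2=x_2,\qquad\dot x_3=4x_3-2x_1^2-2x_2^2$$
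is examined in [1, Example 2], where two measurements are needed. It has the expansion
$$x=x_1e_1+x_2e_2+(x_1^2+x_2^2)e_3+(x_3-x_1^2-x_2^2)e_3,$$
with eigenvalues $1,1,2,4$. Thus (K$_2$) holds. The symmetric measurement $x_1^2+x_2^2+x_3$ fails, but its sum with almost any quartic observes the system.

*Example 3.* Consider a ring of $n\ge3$ identical scalar agents,
$$\dot x_i=g(x_i)+\beta(x_{i+1}-2x_i+x_{i-1}),\qquad\beta>0 .$$
Assume that $g$ is analytic, that $sg(s)<0$ for large $|s|$, and that all equilibria are hyperbolic. This is a gradient system with bounded trajectories, so every trajectory converges to an equilibrium.

The Jacobians are symmetric, and an eigenvector for a given eigenvalue is determined by two adjacent entries. Hence (J$_2$) holds, and almost every quartic observes the ring, whatever its size and number of equilibria. For $g(s)=-s$ there is a double eigenvalue, so Theorem 2 shows that "quartic" cannot be replaced by "cubic" in this statement.

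## 6 Concluding Remarks

For the analytic systems considered here, multiplicity constrains the product of the number and the degree of generic polynomial measurements. With fewer than $r$ measurements, the exact worst-case condition is $qd\ge2r$. It does not depend on the state dimension or on resonances.

The conclusion concerns distinguishability only. We give no noise estimate, and the polynomials may involve every coordinate of the state.

Two questions remain open. The first is whether designed measurements can always save the one degree that Corollary 1 b) leaves undecided when $\lceil2r/q\rceil$ is even. The second is whether Theorem 1 extends to Jacobians with Jordan blocks, with $r$ the largest geometric multiplicity. The estimates of §3 apply to that case unchanged, so the missing ingredient is the count in Lemma 8.
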